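# Step Ratios of a Two-Operator Extragradient Method for Monotone Lipschitz Variational Inequalities: None, One, or All

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method of Yao, Wang, Qin and Zhu for a common solution of two variational inequalities, with monotone Lipschitz operators $A,B$ defined on a real Hilbert space. Two step sizes are called admissible if the method converges on every closed convex set, for all constant shifts of $A$ and $B$ that have a common solution there. We prove that the ratios of admissible step sizes form the empty set, a single point, or the whole half-line. The last case occurs exactly when every positive combination of $A$ and $B$ is inverse strongly monotone, although neither operator need be. Otherwise, at every ratio with at most one exception, the method can stall on a triangle, however small the steps are. For monotone matrices we determine the admissible ratios completely.

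**Keywords:** variational inequality; common solution; extragradient-type method; inverse strong monotonicity; strong convergence

**MSC:** 47H05; 47J20; 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality for $A:H\to H$ asks for a point $x^*\in C$ with

$$\langle Ax^*,z-x^*\rangle\ge0\qquad\forall z\in C. \tag{1}$$

We write $VI(C,A)$ for its solution set.

The projection method $x_{n+1}=\mathrm{proj}_C[x_n-\lambda Ax_n]$ solves (1) when $A$ is inverse strongly monotone and $\lambda$ is small; see, e.g., [1]. It fails for a rotation through a right angle. Korpelevich [2] treated all monotone Lipschitz operators by evaluating $A$ twice in each iteration. Malitsky and Tam [3] did so by reusing the previous evaluation.

To find a point of $VI(C,A)\cap VI(C,B)$, Censor, Gibali and Reich [4] alternated projection steps for $A$ and $B$. Yao, Wang, Qin and Zhu [5] added an anchor $u$ and a relaxation:

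$$\begin{cases}y_n=\mathrm{proj}_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\\ x_{n+1}=\mathrm{proj}_C[(1-\beta_n)x_n+\beta_n(y_n-\mu_nBy_n)].\end{cases} \tag{2}$$

They proved strong convergence for two inverse strongly monotone operators and asked how this assumption could be weakened. Monotone Lipschitz operators can be handled by a full extragradient step for each operator [6], whereas (2) evaluates each operator only once.

Scheme (2) has two independent step sizes. This suggests a question: *for a given pair of monotone Lipschitz operators, at which ratios $\mu/\lambda$ does it work?* We require it to work on every $C$ and after adding arbitrary constant vectors to $A$ and $B$, provided that a common solution exists. Any convergence theorem whose hypotheses on the operators involve only the differences $Ax-Ay$ and $Bx-By$ has this invariance. Our necessity proofs use it.

For monotone Lipschitz $A,B:H\to H$, we obtain the following answers.

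- If (2) works at two different ratios, then it works, with small steps, at every ratio. This happens if and only if
$$\|Ax-Ay\|^2+\|Bx-By\|^2\le N\langle (A+B)x-(A+B)y,x-y\rangle$$
for some $N$ and all $x,y$.
- Otherwise, at all ratios but at most one, there is a problem on a triangle for which the iterates never move. No choice of $\alpha_n$ and $\beta_n$ prevents this.
- The method works for all sufficiently small $\lambda$ and $\mu$, chosen independently, if and only if both operators are inverse strongly monotone.
- A single exceptional ratio can occur. For matrices we find exactly when it does.

Some related ideas should be credited. Giselsson and Moursi [7] let strong monotonicity of one operator compensate for the other in forward–backward splitting. Our exceptional case is related to the convergence of Arrow–Hurwicz-type methods under one-sided strong convexity [8]. Kharitenko and Scherer [9] used periodic orbits to show that a stability test for Lur'e systems is exact after enlarging the dimension. Our orbits lie in the original space, and both operators may be nonlinear. The last part of our convergence proof follows the usual analysis of Halpern's iteration [10–12]. We know of no earlier necessary and sufficient condition on the operators for (2).

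## 2. Preliminaries

For $x,y\in H$ and an operator $F$, we abbreviate $\Delta F=Fx-Fy$. Inequalities containing $\Delta$ are required for all $x,y\in H$.

**Definition 1.** An operator $F$ is *monotone* if $\langle\Delta F,x-y\rangle\ge0$. It is *inverse strongly monotone* if $\langle\Delta F,x-y\rangle\ge\kappa\|\Delta F\|^2$ for some $\kappa>0$.

**Definition 2.** Let $A,B$ be monotone and let $\lambda,\mu,r>0$. Denote by $N(\lambda,\mu)$ the least $N\ge0$ such that

$$\|\lambda\Delta A\|^2+\|\mu\Delta B\|^2\le N\langle\lambda\Delta A+\mu\Delta B,x-y\rangle, \tag{3}$$

with $N(\lambda,\mu)=\infty$ if there is none. The pair $A,B$ is *jointly inverse strongly monotone* if $N(1,1)<\infty$. It is *balanced at $r$* if, for some finite $M$,

$$\|\Delta A-r\Delta B\|^2\le M\langle\Delta A+r\Delta B,x-y\rangle. \tag{4}$$

Monotonicity gives

$$N(\lambda,\mu)\le\frac{\max\{\lambda,\mu\}^2}{\min\{\lambda,\mu\}}\,N(1,1). \tag{5}$$

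Also, $s^2+t^2\le N(s+t)$ implies $s\le\frac{1+\sqrt2}2N$. Hence (3) makes $\lambda A$ and $\mu B$ Lipschitz with constant $\frac54N$.

**Lemma 1.** *For monotone $A,B$, the following are equivalent:*

1. *the pair is jointly inverse strongly monotone;*
2. *$sA+tB$ is inverse strongly monotone for all $s,t>0$;*
3. *the pair is balanced at two different values of $r$.*

**Proof.** The numbers $\langle\Delta A,x-y\rangle$ and $\langle\Delta B,x-y\rangle$ are nonnegative. So any two combinations of them with positive coefficients are comparable up to constants. Thus (1) implies (2) and (3). Conversely, each of (2) and (3) bounds the squared norms of two linearly independent combinations of $\Delta A,\Delta B$ by a multiple of $\langle\Delta A+\Delta B,x-y\rangle$. Solving for $\Delta A$ and $\Delta B$ gives (1). $\square$

We use the standard characterization of the projection: for $y\in C$,

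$$y=\mathrm{proj}_Cx\iff\langle x-y,v-y\rangle\le0\quad\forall v\in C. \tag{6}$$

**Lemma 2** (Minty; see [13])**.** *Let $F$ be monotone and continuous, and let $z\in C$. Then $z\in VI(C,F)$ if and only if $\langle Fv,v-z\rangle\ge0$ for all $v\in C$. In particular, $VI(C,F)$ is closed and convex.*

Scheme (2) evaluates $A$ and $B$ at different points, while (3) and (4) compare them at the same points. The next lemma bridges this gap by passing to a midpoint.

**Lemma 3.** *Let $S:H\to H$ be monotone and $L$-Lipschitz, with $L>0$ and $S0=0$. For all $x,z\in H$,*

$$\|Sx-2S(x/2)\|^2\le4L\langle Sx,x\rangle,\qquad \langle Sz,z\rangle\le\langle Sx,x\rangle+L\|2z-x\|^2.$$

**Proof.** Put $g=\langle Sx,x\rangle$, $D=Sx-2S(x/2)$ and $e=z-x/2$. We have $x-z=x/2-e=z-2e$. Hence $\langle Sx-Sz,x-z\rangle\ge0$ gives

$$0\le\langle Sz,z\rangle\le\tfrac12g-\langle Sx-2Sz,e\rangle\le\tfrac12g-\langle D,e\rangle+2L\|e\|^2 .$$

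Choosing $e=D/(4L)$ yields $\|D\|^2\le4Lg$. For arbitrary $e$, we then have $\|D\|\|e\|\le\frac12g+2L\|e\|^2$, which gives the second inequality. $\square$

## 3. Main Results

From now on, $A,B:H\to H$ are monotone and Lipschitz. A *problem* is a triple $(C,a,b)$, with $a,b\in H$, such that

$$\Omega=VI(C,\hat A)\cap VI(C,\hat B)\ne\emptyset,\qquad \hat A=A+a,\quad \hat B=B+b.$$

---

**Algorithm 1** ([5])**.** Given a problem, $u\in H$ and $x_0\in C$, compute

$$\begin{cases}y_n=\mathrm{proj}_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_n\hat Ax_n)],\\ x_{n+1}=\mathrm{proj}_C[(1-\beta_n)x_n+\beta_n(y_n-\mu_n\hat By_n)],\end{cases} \tag{7}$$

where $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n,\mu_n>0$. We consider the conditions

- (C1): $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2): $\liminf\beta_n>0$, $\liminf\lambda_n>0$ and $\liminf\mu_n>0$.

---

**Definition 3.** A pair $(\lambda,\mu)$ of positive numbers is *admissible* if (7), with $\lambda_n\equiv\lambda$ and $\mu_n\equiv\mu$, converges strongly to $\mathrm{proj}_\Omega u$ for every problem, all $u,x_0\in C$, every $\{\alpha_n\}$ satisfying (C1), and every constant $\beta_n\equiv\beta\in(0,1]$. We set

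$$\mathcal R=\{\mu/\lambda:(\lambda,\mu)\text{ is admissible}\}.$$

The first two propositions give the obstruction, and the next three give its converses. Given $p\in H$ and $\lambda,\mu>0$, write

$$Sx=\lambda\big(A(p+x)-Ap\big),\qquad Tx=\mu\big(B(p+x)-Bp\big). \tag{8}$$

A *trap for $(\lambda,\mu)$* consists of a point $p$ and linearly independent vectors $X,Y$ such that

$$E_1:=\langle X-SX-Y,Y\rangle>0,\qquad E_2:=\langle Y-TY-X,X\rangle>0. \tag{9}$$

**Proposition 1.** *Given a trap, there is a problem on the triangle $C=p+\mathrm{conv}\{0,X,Y\}$ with $\Omega=\{p\}$ and the following property. If $x_0=p+X$ and $u=p+Y$, then $x_n=p+X$ and $y_n=p+Y$ for all $n$. This holds for all $\alpha_n,\beta_n\in[0,1]$ and all $(\lambda_n,\mu_n)$ in a neighborhood of $(\lambda,\mu)$.*

**Proof.** Translate $p$ to $0$. For $M>0$, choose $a',b'$ with

$$\langle a',Y\rangle=\langle b',X\rangle=0,\qquad\langle a',X\rangle=\langle b',Y\rangle=M.$$

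Choose $a,b$ so that $\lambda\hat A=S+a'$ and $\mu\hat B=T+b'$. The functionals $\langle a',\cdot\rangle$ and $\langle b',\cdot\rangle$ are nonnegative on $C$, so $0\in\Omega$. If $q\in\Omega$, then $\langle Sq+a',q\rangle\le0$, and monotonicity gives $\langle a',q\rangle\le0$. Likewise $\langle b',q\rangle\le0$. Hence $q=0$.

For $\nu=X-\lambda\hat AX-Y$ and large $M$,

$$\langle\nu,0-Y\rangle=-E_1<0,\qquad\langle\nu,X-Y\rangle=\langle X-SX-Y,X-Y\rangle-M<0.$$

By (6), $\mathrm{proj}_C[Y+t\nu]=Y$ for all $t\ge0$. Symmetrically, $\mathrm{proj}_C[X+t\nu']=X$ for $\nu'=Y-\mu\hat BY-X$. The strict inequalities persist when the steps in $\nu,\nu'$ are slightly changed. Now apply (7) inductively, with $t=1-\alpha_n$ and $t=\beta_n$. $\square$

**Proposition 2.** *Let $\ell\ge1$ be a Lipschitz constant for both $\lambda A$ and $\mu B$. If there is no trap for $(\lambda,\mu)$, then*

$$\|\lambda\Delta A-\mu\Delta B\|^2\le2008\,\ell^3\langle\lambda\Delta A+\mu\Delta B,x-y\rangle. \tag{10}$$

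**Proof.** Fix $p\ne q$, define $S,T$ by (8), and put $X=(q-p)/2$. Set

$$\gamma=\langle S(2X)+T(2X),X\rangle,\qquad W=SX+TX-T(2X).$$

We claim that

$$\|W\|^2\le1004\,\ell^3\gamma. \tag{11}$$

Replacing $S,T$ by $S(\rho\,\cdot)/\rho$ and $T(\rho\,\cdot)/\rho$ preserves monotonicity, the Lipschitz constant and the absence of traps. So we may assume $\|X\|=1$. Monotonicity gives

$$0\le\langle SX,X\rangle\le\langle S(2X),X\rangle,\qquad0\le\langle TX,X\rangle\le\langle T(2X),X\rangle.$$

Consequently,

$$\langle SX+T(2X),X\rangle\le\gamma,\qquad|\langle W,X\rangle|\le\gamma\le4\ell,\qquad\|W\|\le2\ell.$$

Let $w=W-\langle W,X\rangle X$ and $\varepsilon=1/(100\ell^3)$. Suppose that $10\gamma<\varepsilon\|w\|^2$. We shall construct a trap.

Put $\xi=-\varepsilon w$, $s=\|\xi\|$ and $\tau=5\ell s$. Then $s>0$, $\tau\le1/10$ and $\gamma\le\ell s/5$. For $|t|\le\tau$, let $Y=(1-t)X+\xi$, which is linearly independent of $X$. We have

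$$E_1=t(1-t)-s^2-(1-t)\langle SX,X\rangle-\langle SX,\xi\rangle.$$

At $t=-\tau$, this is at most $-\tau+\ell s<0$. At $t=\tau$, it is at least $(4.5-1-0.2-1)\ell s>0$. Fix $t$ with $E_1=0$, and put $\delta=Y-X=\xi-tX$.

From $\langle T(2X)-TY,X-\delta\rangle\ge0$, we obtain

$$\langle TY,X\rangle\le\langle T(2X),X\rangle+\langle TX-T(2X),\delta\rangle+\ell\|\delta\|^2.$$

Therefore,

$$\begin{aligned}E_2=E_1+E_2&=-\|\delta\|^2-\langle SX,Y\rangle-\langle TY,X\rangle\\
&\ge-\gamma-\langle W,\delta\rangle-2\ell\|\delta\|^2\\
&\ge\varepsilon\|w\|^2-1.1\gamma-2\ell(1+25\ell^2)\varepsilon^2\|w\|^2\\
&\ge(1-0.11-0.52)\,\varepsilon\|w\|^2>0.\end{aligned}$$

Replace $Y$ by $\theta Y$, with $\theta<1$ close to $1$. Then $E_1$ becomes $\theta(1-\theta)\|Y\|^2>0$, and $E_2$ stays positive. This is a trap, contrary to the hypothesis. Hence $\|w\|^2\le1000\ell^3\gamma$. Together with $\langle W,X\rangle^2\le4\ell\gamma$, this proves (11).

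Return to the original scale and let $m=(p+q)/2$. Then

$$W=\lambda(Am-Ap)+\mu(Bm-Bq),\qquad2\gamma=\langle\lambda(Aq-Ap)+\mu(Bq-Bp),q-p\rangle.$$

Interchanging $p$ and $q$ gives a vector $W'$ that satisfies (11) with the same $\gamma$. Since $W-W'=\lambda(Aq-Ap)-\mu(Bq-Bp)$, inequality (10) follows. $\square$

**Proposition 3.** *Suppose that $A,B$ are balanced at $r$, and let $\mu=r\lambda$. For all sufficiently small $\lambda$ and every problem, the relations*

$$y=\mathrm{proj}_C[x-\lambda\hat Ax],\qquad x=\mathrm{proj}_C[y-\mu\hat By] \tag{12}$$

*imply $x=y\in\Omega$.*

**Proof.** Let $L=1/10$. Choose $\lambda$ so small that $\lambda A,\mu B$ are $L$-Lipschitz and $\lambda M\le L$, with $M$ as in (4). Take $p\in\Omega$, define $S,T$ by (8), and translate $p$ to $0$. Put

$$\delta=y-x,\qquad z=x/2,\qquad G=\langle Sx,x\rangle+\langle Ty,y\rangle.$$

By (6) and $0\in\Omega$, both $\langle x-Sx-y,y\rangle$ and $\langle y-Ty-x,x\rangle$ are nonnegative. Adding them gives

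$$\|\delta\|^2+G\le\|Sx-Ty\|\|\delta\|.$$

By (4) and Lemma 3, $\|Sz-Tz\|^2\le L\langle Sz+Tz,z\rangle\le LG+L^2\|\delta\|^2$. Using Lemma 3 again,

$$\begin{aligned}\|Sx-Ty\|&\le\|Sx-2Sz\|+2\|Sz-Tz\|+L\|\delta\|+\|2T(y/2)-Ty\|\\&\le5\sqrt{LG}+3L\|\delta\|.\end{aligned}$$

Since $5\sqrt{LG}\|\delta\|\le G+\frac{25}4L\|\delta\|^2$, we get $\|\delta\|^2\le\frac{37}{40}\|\delta\|^2$. Thus $x=y$, and (12) gives $x\in\Omega$. $\square$

**Proposition 4.** *Let $S,T:H\to H$ be monotone and let $f:H\to\mathbb R$ be differentiable, with $f(0)=0$. Suppose that $S,T,\nabla f$ are $L$-Lipschitz, vanish at $0$, and satisfy*

$$\|Sz-\nabla f(z)\|^2+\|Tz-\nabla f(z)\|^2\le L\langle Sz+Tz,z\rangle\quad\forall z\in H. \tag{13}$$

*Put $\varphi(x)=4f(x/2)$. Then, for all $x,y,x'\in H$,*

$$\langle Sx,y\rangle+\langle Ty,x'\rangle\ge\varphi(x')-\varphi(x)-\tfrac{19}2L\big(\|y-x\|^2+\|x'-y\|^2\big). \tag{14}$$

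**Proof.** Define $\delta,z,G$ as in the preceding proof. Put $\delta'=x'-y$ and $Q=\|\delta\|^2+\|\delta'\|^2$. The gradient $\nabla\varphi(x)=2\nabla f(x/2)$ is $L$-Lipschitz. Write

$$\begin{aligned}U_1:=Sx-\nabla\varphi(x)&=[Sx-2Sz]+2(S-\nabla f)z,\\
U_2:=Ty-\nabla\varphi(y)&=[Ty-2T(y/2)]+2(T-\nabla f)z+e,\end{aligned}$$

where $\|e\|\le2L\|\delta\|$. By Lemma 3, (13) and the triangle inequality in $H\times H$,

$$\|(U_1,U_2)\|\le2\sqrt{LG}+2\sqrt{LG+L^2\|\delta\|^2}+2L\|\delta\|\le4\sqrt{LG}+4L\|\delta\|.$$

Hence $G\ge(\|U_1\|^2+\|U_2\|^2)/(32L)-L\|\delta\|^2$. Young's inequality gives

$$G+\langle U_1,\delta\rangle+\langle U_2,\delta'\rangle\ge-9LQ.$$

The Lipschitz continuity of $\nabla\varphi$ gives

$$\langle\nabla\varphi(x),\delta\rangle+\langle\nabla\varphi(y),\delta'\rangle\ge\varphi(x')-\varphi(x)-\tfrac12LQ.$$

The sum of these two inequalities is (14). $\square$

**Proposition 5.** *Assume (C1), (C2) and one of the following conditions.*

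*(H1) $N(\lambda_n,\mu_n)\le1/25$ for all $n$.*

*(H2) The parameters $\lambda_n\equiv\lambda$, $\mu_n\equiv\mu$ and $\beta_n\equiv\beta$ are constant. There is a differentiable $f$ such that $\lambda A,\mu B,\nabla f$ are $\frac1{20}$-Lipschitz and*

$$\|\Delta(\lambda A-\nabla f)\|^2+\|\Delta(\mu B-\nabla f)\|^2\le\tfrac1{20}\langle\lambda\Delta A+\mu\Delta B,x-y\rangle.$$

*Then, for every problem, the sequence (7) converges strongly to $\mathrm{proj}_\Omega u$.*

**Proof.** Let $p=\mathrm{proj}_\Omega u$, which exists by Lemma 2, and translate $p$ to $0$. Then $\langle u,z\rangle\le0$ for $z\in\Omega$. Define $S_n,T_n$ by (8) with steps $\lambda_n,\mu_n$.

Under (H1), take $f=0$. Under (H2), subtract an affine function so that $f(0)=0$ and $\nabla f(0)=0$. In both cases Proposition 4 applies to $S_n,T_n$ with $L=1/20$, and $|\varphi(x)|\le\|x\|^2/40$.

Discarding finitely many terms, assume that $\alpha_n<1$, $\beta_n>0$ and $\sigma_n:=\alpha_n/(1-\alpha_n)\le1/80$. Put

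$$V_n=\tfrac12\|x_n\|^2+\beta_n\varphi(x_n),\qquad Q_n=\|y_n-x_n\|^2+\|x_{n+1}-y_n\|^2.$$

Then $\frac14\|x_n\|^2\le V_n\le\|x_n\|^2$. For $v\in C$, (6) gives

$$\lambda_n\langle\hat Ax_n,v-y_n\rangle\ge\langle x_n-y_n+\sigma_n(u-y_n),v-y_n\rangle, \tag{15}$$

$$\beta_n\mu_n\langle\hat By_n,v-x_{n+1}\rangle\ge\langle(1-\beta_n)x_n+\beta_ny_n-x_{n+1},v-x_{n+1}\rangle. \tag{16}$$

Take $v=0$ and use $0\in\Omega$. We obtain

$$\langle S_nx_n,y_n\rangle\le\tfrac12\big(\|x_n\|^2-\|y_n\|^2-\|y_n-x_n\|^2\big)+\sigma_n\big(\langle u,y_n\rangle-\|y_n\|^2\big),$$

$$\beta_n\langle T_ny_n,x_{n+1}\rangle\le\tfrac{1-\beta_n}2\big(\|x_n\|^2-\|x_{n+1}\|^2\big)+\tfrac{\beta_n}2\big(\|y_n\|^2-\|x_{n+1}\|^2-\|x_{n+1}-y_n\|^2\big).$$

Multiply the first inequality by $\beta_n$, add the second, and apply (14). Since either $\varphi=0$ or $\beta_n$ is constant,

$$V_{n+1}\le V_n+\beta_n\sigma_n\big(\langle u,y_n\rangle-\|y_n\|^2\big)-\tfrac1{40}\beta_nQ_n. \tag{17}$$

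Let $\gamma_n=\beta_n\sigma_n/2$, so that $\sum_n\gamma_n=\infty$. Note that $\|y_n\|^2\ge V_n/2-Q_n$. Using also $2\langle u,y_n\rangle\le\|u\|^2+\|y_n\|^2$ in (17), we get

$$V_{n+1}\le(1-\gamma_n/2)V_n+\gamma_n\|u\|^2.$$

Thus $\{x_n\}$ is bounded. Comparing (7) with $0=\mathrm{proj}_C[-(1-\alpha_n)\lambda_n\hat A0]$ gives $\|y_n\|\le\|u\|+2\|x_n\|$, so $\{y_n\}$ is bounded too. Inequality (17) also yields

$$V_{n+1}\le(1-\gamma_n)V_n+\beta_n\big(\sigma_n\langle u,y_n\rangle-\tfrac1{80}Q_n\big). \tag{18}$$

Fix $\varepsilon>0$. We claim that $\sigma_n\langle u,y_n\rangle-Q_n/80\le\varepsilon\sigma_n$ for all large $n$. Otherwise, along a subsequence, $\langle u,y_n\rangle>\varepsilon$ and $Q_n\to0$. Passing to a further subsequence, let $y_n\rightharpoonup z\in C$. Then $x_n\rightharpoonup z$ as well.

Along this subsequence, the right sides of (15) and (16) tend to zero. By (C2) and monotonicity, for every $v\in C$,

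$$\langle\hat Av,v-z\rangle\ge\liminf\langle\hat Ax_n,v-x_n\rangle\ge0,\qquad\langle\hat Bv,v-z\rangle\ge\liminf\langle\hat By_n,v-y_n\rangle\ge0.$$

Lemma 2 gives $z\in\Omega$. This contradicts $\langle u,z\rangle\ge\varepsilon$ and proves the claim.

Now (18) gives $V_{n+1}-2\varepsilon\le(1-\gamma_n)(V_n-2\varepsilon)$ for large $n$. Hence $\limsup V_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to0$. $\square$

We can now answer the question of the introduction.

**Theorem 1.** *Let $A,B:H\to H$ be monotone and Lipschitz. Then $\mathcal R$ is empty, a single point, or $(0,\infty)$. More precisely:*

1. *If $A,B$ are jointly inverse strongly monotone, then $\mathcal R=(0,\infty)$. For every problem, (7) converges strongly to $\mathrm{proj}_\Omega u$ under (C1), (C2) and*
$$25\,N(1,1)\max\{\lambda_n,\mu_n\}^2\le\min\{\lambda_n,\mu_n\}\quad\forall n. \tag{19}$$
2. *Otherwise, with the exception of at most one ratio $\mu/\lambda$, every pair $(\lambda,\mu)$ has a trap and is not admissible.*
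3. *All pairs in some square $(0,h]^2$ are admissible if and only if both $A$ and $B$ are inverse strongly monotone.*

**Proof.** (1) By (5), condition (19) implies (H1), so Proposition 5 applies. Every ratio is attained by constant steps satisfying (19).

(2) If $(\lambda,\mu)$ has no trap, Proposition 2 shows that $A,B$ are balanced at $\mu/\lambda$. By Lemma 1, this can happen for at most one ratio. By Proposition 1, a pair with a trap is not admissible.

(3) If $A,B$ are inverse strongly monotone with constants $\kappa_A,\kappa_B$, then $N(\lambda,\mu)\le\max\{\lambda/\kappa_A,\mu/\kappa_B\}$. So (H1) holds on a square. Conversely, suppose that all pairs in $(0,h]^2$ are admissible. Then (10) holds on this square with one value of $\ell$. Taking $\lambda=h$ and letting $\mu\to0$ shows that $A$ is inverse strongly monotone. The argument for $B$ is symmetric. $\square$

**Remark 1.** We have not optimized the constants. For two inverse strongly monotone operators, the step range in [5] is larger than ours. Still, $N$ is the right measure of step size. Suppose that $(\lambda,\mu)$ and $(\lambda,\mu/2)$ are admissible and that $\lambda A,\mu B$ are nonexpansive. Solving the two instances of (10) for $\lambda\Delta A$ and $\mu\Delta B$ gives $N(\lambda,\mu)\le25\cdot2008$. In the other direction, $N(\lambda,\mu)\le1/25$ implies admissibility.

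At one prescribed ratio, balance decides whether the underlying iteration has the correct fixed points.

**Theorem 2.** *Let $A,B:H\to H$ be monotone and Lipschitz, and let $r>0$. The following are equivalent:*

1. *for some $\lambda>0$, the pair $(\lambda,r\lambda)$ has no trap;*
2. *$A,B$ are balanced at $r$;*
3. *for all sufficiently small $\lambda$ and every problem,*
$$\mathrm{Fix}\big(\mathrm{proj}_C(I-r\lambda\hat B)\,\mathrm{proj}_C(I-\lambda\hat A)\big)=\Omega.$$

**Proof.** Proposition 2 gives (1) $\Rightarrow$ (2). Points of $\Omega$ are always fixed, so Proposition 3 gives (2) $\Rightarrow$ (3). By Proposition 1, a trap produces a fixed point outside $\Omega$. Hence (3) $\Rightarrow$ (1). $\square$

For matrices, we can also decide when the exceptional ratio is admissible.

**Theorem 3.** *Let $A,B$ be monotone $d\times d$ real matrices, and put $K=\ker(A+A^\top)\cap\ker(B+B^\top)$. Then $r\in\mathcal R$ if and only if*

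$$Av=rBv\quad\text{and}\quad\langle Av,w\rangle=0\qquad\forall v,w\in K. \tag{20}$$

**Proof.** Suppose that $(\lambda,r\lambda)$ is admissible. The right side of (10) vanishes when $x-y\in K$, so $A=rB$ on $K$.

Assume that the second condition in (20) fails. Then there are orthonormal $v,w\in K$ with $c=\langle Av,w\rangle\ne0$. Take $C=\mathrm{span}\{v,w\}$, $a=b=u=0$, $\beta_n=1$ and $\alpha_n=1/(n+2)$. The compressions of $A$ and $B$ to $C$ are skew, and that of $A$ is invertible. Thus $\Omega=\{0\}$, while

$$\|x_{n+1}\|\ge(1-\alpha_n)\sqrt{1+\lambda^2c^2}\,\|x_n\|.$$

The iterates are unbounded for $x_0\ne0$, a contradiction.

Conversely, assume (20). Let $P$ be the orthogonal projection onto $K$, and let $Z=AP+PA^\top$, which is symmetric. For $v\in K$ we have $A^\top v=-Av$ and $PAv=0$. Therefore $Zv=Av=rBv$. The quadratic form $\langle(A+rB)v,v\rangle$ is nonnegative and has kernel $K$. Hence, for some $M$ and all $v\in\mathbb R^d$,

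$$\|(A-Z)v\|^2+\|(rB-Z)v\|^2\le M\langle(A+rB)v,v\rangle.$$

For small $\lambda$, (H2) holds with $\mu=r\lambda$ and $f(x)=\frac\lambda2\langle Zx,x\rangle$. Proposition 5 completes the proof. $\square$

The choice $u=0$ in Theorem 1 gives the following result.

**Corollary 1.** *Let $A,B:H\to H$ be monotone and jointly inverse strongly monotone. Assume (C1), (C2) and (19). For every problem, (7) with $u=0$ converges strongly to the element of $\Omega$ of least norm.*

**Example 1.** All three cases of Theorem 1 occur.

- On $H_1\times H_2$, let $A=(F_1,G_2)$ and $B=(G_1,F_2)$ act componentwise. Take any monotone Lipschitz $F_i$ and any strongly monotone Lipschitz $G_i$. Then $\mathcal R=(0,\infty)$. If the $F_i$ are right-angle rotations, neither $A$ nor $B$ is inverse strongly monotone.
- Let $A=B=\begin{pmatrix}2&1\\-1&0\end{pmatrix}$. Then $K$ is spanned by $e_2$, and $Ae_2=e_1$. Theorem 3 gives $\mathcal R=\{1\}$.
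- Keep this $A$ and take $B=A^\top$. Then $Be_2=-e_1$, so $\mathcal R=\emptyset$, although $A+B$ is inverse strongly monotone.

**Remark 2.** Inequality (3) is not sufficient without monotonicity of each operator. On $\mathbb R^2$, let $F(s,t)=(\max\{s-1,0\},0)$, $A=2F$ and $B=-F$. For $\lambda=\mu=h$, inequality (3) holds with $N=5h$. Take $p=0$, $X=(1,1+h/2)$ and $Y=X+(h/8,-h/8)$. Then $E_1=h^2/32$ and $E_2=h^2/16$. The construction of Proposition 1 gives a problem on which the iterates stay at $X\notin\Omega$, for any prescribed $h>0$.

**Remark 3.** In the exceptional case, it matters that [5] places the anchor inside the projection. Take the second pair of Example 1, with $a=b=0$, $C=\{(s,t):s\ge0\}$ and $u=(1,1)$. Then $\Omega=\{0\}\times[0,\infty)$, and (7) converges to $(0,1)$ for small $\lambda=\mu$ and $\beta_n=1$. Now use the classical placement

$$y_n=\alpha_nu+(1-\alpha_n)\mathrm{proj}_C[x_n-\lambda Ax_n],$$

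with $\alpha_n\le\lambda$. Direct substitution shows that $x_n\equiv(0,1+\lambda)$ is an orbit. It is a solution, but not the one nearest to $u$.

## 4. Conclusions

For monotone Lipschitz operators on $H$, and for convergence on all sets and under all consistent constant shifts, we have determined how far the hypothesis of [5] can be weakened. If the two steps may be arbitrary small numbers, it cannot be weakened at all. If at least two step ratios must work, the exact condition is joint inverse strong monotonicity. Beyond that class, at most one ratio works.

We have characterized admissibility of this exceptional ratio only for matrices. For nonlinear operators, balance is necessary and (H2) is sufficient, and we do not close the gap between them. Which nonlinear pairs in a Hilbert space have exactly one admissible ratio?
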